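# Horizon-Free Approximation of Maximal Controlled Invariant Sets via Convex Feasible Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the maximal controlled invariant set of a linear system can be approximated by an exactly invariant set whose complexity does not depend on the system. We first introduce convex feasible measures, a convexification of the convex feasible trajectories of Wafo Wembe and Saoud. We then prove that, under symmetric convex constraints in dimension $n$, such a measure can place mass $(\varepsilon/400n^4)^{3n}$ within relative distance $\varepsilon$ of any point of the maximal set. As a consequence, one semidefinite program of degree $O(n\varepsilon^{-1}\log(n/\varepsilon))$ returns a controlled invariant set containing $1-\varepsilon$ times the maximal one. No controllability, stability margin or horizon is involved, and the degree is optimal for this program up to the logarithm. We also obtain a convex, recursively feasible model predictive control (MPC) scheme with a nearly maximal domain, and versions of the approximation theorem for arbitrary polytopes and for continuous time. For stabilizable discrete-time systems of fixed dimension, the method is a fully polynomial-time approximation scheme.

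## I. Introduction

The maximal controlled invariant set consists of the states from which constraints can be met forever, so it limits what any safe controller can achieve [2]. It is rarely available in closed form, and an approximation certifies safety only if it is itself invariant. The standard convergent methods involve a horizon, such as a number of backward steps or the length of a trajectory. The horizon needed depends on the slowest time scale of the system, and is unbounded even in the plane.

Wafo Wembe and Saoud [1] certify invariance with a single trajectory that ends inside the convex hull of its own past. This gives a single-shot program and an MPC scheme with no precomputed terminal set. Three difficulties remain. The program is bilinear, its horizon is found by trial, and the hull may be a tiny part of the maximal set.

We remove all three by replacing the trajectory with a probability measure, and the convex hull condition with the convex order. The resulting condition is linear in the measure. Our main theorem gives measures that satisfy it and charge any prescribed part of the maximal set with a mass depending only on dimension and accuracy. A bounded number of moments therefore describes a nearly maximal invariant set, however slow or weakly actuated the system is.

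**Related works.** Backward iterations have a priori step counts [3] and exponential rates [4], with constants that depend on the system. For controllable systems, Rungger and Tabuada [5] compute an invariant set lying between the maximal sets for tightened and original constraints. Implicit polyhedral representations [6] avoid projections. Example 1 shows that no polyhedral description, explicit or implicit, admits a size bound independent of the system.

Among semidefinite methods, occupation measures give convergent outer approximations, which need not be invariant [7]. The closest work is that of Legat, Tabuada and Jungers [8], with its continuous-time counterpart [9]. They use sets whose support function is a root of a form, and impose invariance by a sum-of-squares inequality between support functions. We use their template and their inequality, written in moment variables. Our contribution is the approximation guarantee. We know of no earlier guarantee of arbitrary accuracy, for this or another template, that is uniform over systems.

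Without dynamics, approximation of convex bodies by forms goes back to Barvinok [10]. Ahmadi, de Klerk and Hall [11] obtain convex forms of degree $O(n\varepsilon^{-1}\log(1/\varepsilon))$ from the moments of the uniform measure, and Li [12] shows that degree $\Omega(n)$ is needed at constant accuracy. The uniform measure does not in general respect the dynamics. We show that exact invariance only changes $\log(1/\varepsilon)$ into $\log(n/\varepsilon)$ in the bound of [11].

Our proofs borrow three classical ideas: the link between convex order and martingales [13], determinant maximization from optimal design [14], and the even–odd splitting of an impulse response used by Boyd and Doyle [15].

The contributions are:

- A characterization of the maximal set by convex feasible measures, with a mass bound independent of the system (Theorem 2).
- A convex MPC scheme with no precomputed terminal set, whose domain is nearly maximal for every horizon (Theorem 4).
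- One semidefinite program of system-independent size for a nearly maximal invariant set, in discrete and continuous time (Theorems 5 and 6).
- A fully polynomial-time approximation scheme in fixed dimension (Corollary 2).

Section II fixes the setting and Section III develops the characterization. Sections IV and V treat MPC and computation, Section VI gives lower bounds, and Section VII concludes. Auxiliary results and complete proofs are in Sections VIII and IX.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for Euclidean and induced norms, $\mathcal B$ for the unit ball and $\mathrm{ch}$ for the convex hull. A set $K$ is symmetric if it is nonempty and $K=-K$. Its support function is $h_K(\xi)=\sup_{x\in K}\xi^\top x$. A form is a homogeneous polynomial, and SOS means sum of squares. A polynomial $q$ is SOS-convex if $w^\top\nabla^2q(\zeta)w$ is SOS in $(\zeta,w)$.

### B. Linear discrete-time control systems

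We consider
$$x^+=Ax+Bu,\qquad z=(x,u)\in Z\subseteq\mathbb R^{n+m},\tag{1}$$
with $Z$ compact and convex. Put $F=[A\ \ B]$ and $G=[I\ \ 0]$, so that $Gz$ is the state and $Fz$ its successor. A *trajectory from $x$* is a sequence $(z_t)_{t\ge0}$ with $Gz_0=x$ and $Gz_{t+1}=Fz_t$.

### C. Controlled invariance

**Definition 1.** A set $S$ is *controlled invariant* for $Z$ if for each $x\in S$ there is $z\in Z$ with $Gz=x$ and $Fz\in S$.

In particular, $GY$ is controlled invariant whenever $Y\subseteq Z$ and $FY\subseteq GY$. The maximal controlled invariant set $C=C(Z)$ consists of the initial states of trajectories that stay in $Z$. It is compact and convex, and it is symmetric if $Z$ is.

Following [1], in the non-strict form of its Remark 1, a finite trajectory $z_0,\dots,z_{N-1}\in Z$ with states $x_0,\dots,x_N$ is *convex feasible* if $x_N\in\mathrm{ch}\{x_0,\dots,x_{N-1}\}$. This hull is then controlled invariant [1, Theorem 2].

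## III. Measure-based Characterizations of Controlled Invariants

We first convexify the trajectory condition, and then reduce it to finitely many moments.

**Definition 2.** A probability measure $\mu$ on $Z$ is *convex feasible* if
$$\int\varphi(Fz)\,d\mu\le\int\varphi(Gz)\,d\mu\quad\text{for every convex }\varphi:\mathbb R^n\to\mathbb R.\tag{2}$$

**Proposition 1.**

1. If a convex feasible trajectory satisfies $x_N=\sum_{i<N}\alpha_ix_i$ with convex weights $\alpha_i$, then the measure giving $z_i$ a weight proportional to $\alpha_0+\dots+\alpha_i$ is convex feasible.
2. If $\mu$ is convex feasible, then $G\,\mathrm{ch}(\operatorname{supp}\mu)$ is controlled invariant.

Thus convex feasible measures only charge states in $C$. Our main result is a quantitative converse.

**Theorem 2.** Let $A,B$ be arbitrary and let $Z$ be compact, convex and symmetric. For every $x^\star\in C$ and $0<\varepsilon\le1$ there is a convex feasible measure $\mu$ such that
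$$\mu\{z: Gz\in x^\star+\varepsilon C\}\ \ge\ \beta(n,\varepsilon):=\Big(\frac{\varepsilon}{400n^4}\Big)^{3n}.\tag{3}$$

**Proof sketch.** In suitable complex coordinates, an admissible transition rotates coordinate $j$ by a fixed angle, up to an error of order $\eta_j$. A drift of comparable size in that coordinate can be absorbed within the constraints (Lemma 2). We restart coordinate $j$ at its target value with a small probability, about once every $1/\eta_j$ steps, and subtract the mean of these jumps. What remains is a trajectory driven by martingale noise, whose time averages satisfy (2). Each coordinate costs a factor polynomial in $\varepsilon/n$, whatever its time scale.

**Assumption 1.** $Z=\{z:|f_i^\top z|\le1,\ i=1,\dots,p\}$, where the $f_i$ span $\mathbb R^{n+m}$.

Symmetry is removed in Corollary 1. For a linear functional $L$ on forms of degree $2d$ in $z$, put
$$q_L(\zeta)=L\big[(\zeta^\top z)^{2d}\big].$$

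**Definition 3.** The set $\mathcal L_d$ of *certificates of degree $2d$* consists of the functionals $L$ such that

- (a) $L[g^2]\ge0$ for every form $g$ of degree $d$;
- (b) $q_L(f_i)\le1$ for $i=1,\dots,p$;
- (c) $q_L(G^\top\xi)-q_L(F^\top\xi)$ is SOS in $\xi$.

For $L\in\mathcal L_d$, define
$$Y_L=\{z:\zeta^\top z\le q_L(\zeta)^{1/2d}\text{ for all }\zeta\},\qquad S_L=GY_L.$$

**Proposition 3.** Under Assumption 1:

1. Every $L\in\mathcal L_d$ satisfies $Y_L\subseteq Z$ and $FY_L\subseteq S_L$. Hence $S_L$ is controlled invariant. Moreover, $h_{S_L}(\xi)^{2d}=q_L(G^\top\xi)$.
2. The set $\mathcal L_d$ is compact and convex. It contains $L_\mu:g\mapsto\int g\,d\mu$ for every convex feasible $\mu$.

From now on, $0<\varepsilon\le1/2$ and
$$d(n,\varepsilon)=\Big\lceil\frac{32n}{\varepsilon}\ln\frac{4n}{\varepsilon}\Big\rceil.\tag{4}$$

## IV. Application to MPC

The scheme of [1] finds its terminal certificate online, through a bilinear constraint. We also keep the certificate as a decision variable, but the constraints become linear matrix inequalities. Given a convex cost $J$ and the current state $x$, consider
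$$\begin{aligned}\min_{z_0,\dots,z_{N-1},\,L}\quad&J(z_0,\dots,z_{N-1})\\ \text{s.t.}\quad&Gz_0=x,\quad Gz_{j+1}=Fz_j\ \ (j<N-1),\\&z_0,\dots,z_{N-1}\in Z,\quad L\in\mathcal L_d,\\&q_L(G^\top\xi)-2d\,\xi^\top Fz_{N-1}+2d-1\ \text{ is SOS in }\xi.\end{aligned}\tag{5}$$

**Theorem 4.** Under Assumption 1, problem (5) is convex and recursively feasible for all $N,d\ge1$. If $d\ge d(n,\varepsilon)$, its set $X_N$ of feasible states satisfies
$$(1-\varepsilon)C\subseteq X_N\subseteq C\qquad\text{for every }N\ge1.$$

No safe controller has a domain larger than $C$. The horizon can therefore be chosen for performance alone.

## V. Computing invariant sets

A single certificate can serve all states at once. Let
$$M(L)=\big(L[x^{\alpha+\alpha'}]\big)_{|\alpha|=|\alpha'|=d}$$
be the moment matrix of the state, of order $D=\binom{n+d-1}{d}$. Consider the semidefinite-representable program
$$\max_{L\in\mathcal L_d}\ (\det M(L))^{1/D}.\tag{6}$$
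The determinant is taken on the sum $\mathcal R$ of the ranges of the matrices $M(L)$, $L\in\mathcal L_d$. If $C$ has nonempty interior, then $\mathcal R=\mathbb R^D$ and it is the ordinary determinant.

**Theorem 5.** Let $A,B$ be arbitrary, let Assumption 1 hold and let $d\ge d(n,\varepsilon)$. If $L\in\mathcal L_d$ attains at least half the maximal determinant, then $S_L$ is controlled invariant and
$$(1-\varepsilon)C\subseteq S_L\subseteq C.$$

**Proof sketch.** For each direction, Theorem 2 gives a certificate that nearly reaches the boundary of $C$. A near-maximizer of the determinant dominates all of them up to a factor $5D$. The total loss $5D/\beta$ becomes negligible after taking the $2d$-th root.

For $d=d(n,\varepsilon)$, the set $\mathcal L_d$ is described by $p$ linear inequalities and two semidefinite blocks of order at most $(90\varepsilon^{-1}\ln(4n/\varepsilon))^{n+m}$. At a state $x\in S_L$, any input with $(x,u)\in Y_L$ is admissible and keeps the state in $S_L$.

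**Remark 1.** Replacing $F$ by $F/\lambda$ approximates the maximal $\lambda$-contractive set by a set with the same contraction factor $\lambda$, at the same degree.

Every full-dimensional polytope can be written as $Z=\{z:|f_i^\top z-b_i|\le1,\ i\le p\}$. Let $Z_\varepsilon$ be the set obtained by replacing the bound $1$ with $1-\varepsilon$.

**Corollary 1.** For such a polytope, add to (1) a scalar state with $s^+=s$, and impose $|s|\le2$ and $|f_i^\top z-b_is|\le1$. Let $\hat S$ be given by Theorem 5 for this system, with $d\ge d(n+1,\varepsilon)$. Then $S=\{x:(1,x)\in\hat S\}$ is controlled invariant for $Z$, and
$$C(Z_\varepsilon)\subseteq S\subseteq C(Z).$$

**Corollary 2.** Fix $n$ and $m$. For rational data with $(A,B)$ stabilizable, an exactly feasible rational certificate as in Theorem 5 or Corollary 1 can be computed in time polynomial in $1/\varepsilon$ and the bit length of the data.

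Because (3) does not depend on time scales, it survives the passage to continuous time. For $\dot x=Ax+Bu$, call $S$ controlled invariant if from each of its points some measurable input keeps $x(t)\in S$, with $z(t)\in Z$ almost everywhere. Let $C$ be the maximal such set.

**Theorem 6.** Theorem 5 and Corollary 1 (with $\dot s=0$) hold for $\dot x=Ax+Bu$, with the same degrees, once (c) is replaced by

- (c′) $-L\big[(\xi^\top Gz)^{2d-1}\,\xi^\top Fz\big]$ is SOS in $\xi$.

## VI. Examples

Three analytic examples show that horizons cannot be bounded, and that the degree and mass bounds are nearly optimal.

### A. Example 1: no uniform horizon

Let $x^+=Rx+\eta u$ and $Z=[-1,1]^4$, where $\eta>0$ and $R$ is a planar rotation by an irrational multiple of $\pi$. The system is controllable, and $C$ contains the unit disc.

Fix $N$. As $\eta\to0$, the nonempty controlled invariant polytopes with at most $N$ vertices shrink uniformly to $\{0\}$. Otherwise a subsequence converges to a polytope $P\ne\{0\}$ with $RP\subseteq P$. The orbit of a point of maximal norm in $P$ would then give infinitely many extreme points.

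Hence, at any fixed horizon, the hulls and the MPC domain of [1] collapse to the origin. So do invariant projections of polyhedra with boundedly many inequalities, since they have boundedly many vertices. A backward step increases the radius by at most $\sqrt2\eta$, so recovering a fixed fraction of $C$ takes $\Omega(1/\eta)$ steps. The degree (4) does not depend on $\eta$.

### B. Example 2: degree $\Omega(n/\varepsilon)$ is necessary

Let $A=0$, $B=0$, $Z=[-1,1]^{n+m}$, $n\ge2$ and $\varepsilon\le1/10$. We show that if $L\in\mathcal L_d$ and $S_L\supseteq(1-\varepsilon)C$, then $d\ge n/(15\varepsilon)$.

First, $L[x^{2\alpha}]\le1$ for $|\alpha|=d$. To see this, choose a maximizing $\alpha$ of largest Euclidean norm. If $\alpha_i,\alpha_j>0$ for some $i\neq j$, then Cauchy–Schwarz, valid by (a), makes both $\alpha\pm(e_i-e_j)$ maximizers. One of them has larger norm, a contradiction. So $\alpha=de_i$ for some $i$, and (b) applies.

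Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $\bar\sigma$ be the mean of its coordinates. Expanding in monomials and using $|s|\le e^{|s|-1}$ gives
$$(1-\varepsilon)^{2d}\le n^{-2d}\,\mathbb E\,q_L(G^\top\sigma)\le\mathbb E\,\bar\sigma^{2d}\le2\Big(\frac{1+e^{-4d/n}}2\Big)^n\le2e^{-\min(d,\,n/2)}.$$
The last step holds because $-\ln\frac{1+e^{-2u}}2$ is concave and increasing, vanishes at $0$, and exceeds $1/2$ at $1$. Thus $2.2\,\varepsilon d\ge\min(d,n/2)-\ln2$. This is impossible for $1\le d\le n/2$, and otherwise gives the claim.

### C. Example 3: the mass must be exponentially small

Let $n$ be even and $m=0$. Let $Z$ be a product of unit discs, and let $A$ rotate them by angles that are rationally independent together with $\pi$. Apply (2) to $\pm g+c\|x\|^2$, with $g$ smooth and compactly supported and $c$ large. This shows that $\mu$ is $A$-invariant, hence invariant under independent rotations of the discs. For $x^\star=(1,0,\dots,1,0)$, the mass in (3) is then at most $\varepsilon^{n/2}$.

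## VII. Conclusion

Passing from convex feasible trajectories to convex feasible measures makes the search convex and replaces the horizon by a degree that depends only on $n$ and $\varepsilon$. The results are worst-case guarantees. The constants are not optimized, and the program size is exponential in the dimension.

Additive disturbances remain open and need a different template. For $x_1^+=w$, $x_2^+=x_2$ and $|w|\le1$, every compact convex robust invariant set with interior has a flat face. A set $S_L$ with interior has none, because its support function is differentiable away from the origin.

## VIII. Auxiliary results

### A. Convex sets and polynomials

We use the following published results.

- **(R1)** A symmetric convex body $Y\subset\mathbb R^k$ satisfies $\mathcal B\subseteq Y\subseteq\sqrt k\,\mathcal B$ in suitable linear coordinates [16].
- **(R2)** An SOS-convex polynomial that vanishes together with its gradient at some point is SOS [17, Lemma 8].
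- **(R3)** In a fixed number of variables, a rational solution of a feasible system of strict rational polynomial inequalities of fixed degree can be found in polynomial time [18].
- **(R4)** Suppose a convex body has a polynomial-time membership test and is given with an inscribed and a circumscribed ball. Then a rational point that is within $2^{-\nu}$ of the body, and maximizes a given linear function up to $2^{-\nu}$, can be found in time polynomial in $\nu$ and the input length [19, Section 4.3].

**Lemma 1.** If $L$ satisfies (a), then $q_L$ is SOS-convex and $q_L^{1/2d}$ is a seminorm.

### B. A time-scale normal form

**Lemma 2.** Let $k\le2n$, let $F,G:\mathbb R^k\to\mathbb R^n$ be linear with $G$ onto, and let $Y$ be a symmetric convex body with $\mathcal B\subseteq Y\subseteq\sqrt k\,\mathcal B$. Suppose that $FY\subseteq\rho\,GY$ for some $0<\rho<1$. Extend $F,G$ complex-linearly, and put $Y_c=Y+\mathrm iY$ and $C_c=GY_c$.

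Then there are a basis $v_1,\dots,v_n$ of $\mathbb C^n$, with dual basis $\ell_1,\dots,\ell_n$, and numbers
$$\lambda_j=(1-\eta_j)\omega_j,\qquad|\omega_j|=1,\qquad1\ge\eta_1\ge\dots\ge\eta_n>0,$$
such that, for every $j$:

- (i) $|\ell_j(x)|\le1$ for all $x\in C_c$;
- (ii) $|\ell_j(Fz)-\omega_j\ell_j(Gz)|\le2\eta_j$ for all $z\in Y_c$;
- (iii) there is a complex trajectory from $v_j$ of the form
$$\psi_j(t)=\sum_{s=0}^t\lambda_j^{t-s}g_j(s),\qquad\sum_{s\ge0}\|g_j(s)\|\le a:=16n^{5/2}.$$

Since $v_j=Gg_j(0)$ and $Y_c$ contains the complex unit ball, (iii) gives
$$\max_j|\ell_j(x)|\le r\quad\Longrightarrow\quad x\in nar\,C_c.\tag{7}$$

## IX. Proofs

**Proof of Lemma 1.** We have
$$w^\top\nabla^2q_L(\zeta)w=2d(2d-1)L[g^2],\qquad g(z)=(\zeta^\top z)^{d-1}\,w^\top z.$$
By (a), $L[g^2]$ is a positive semidefinite quadratic form in the coefficients of $g$, which are polynomials in $(\zeta,w)$. So $q_L$ is SOS-convex. It is also nonnegative, even and homogeneous, so its $2d$-th root is the gauge of the symmetric convex set $\{q_L\le1\}$. ∎

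**Proof of Lemma 2.**

*Step 1: Least-energy trajectories.* Since $\rho<1$, every $x\in\mathbb C^n$ has a square-summable complex trajectory. Among all such trajectories, unconstrained, the one minimizing $\sum_t\|z_t\|^2$ is unique and linear in $x$. Its tails are minimizers too. It therefore equals $(\Gamma\Phi^tx)_{t\geq0}$, where $G\Gamma=I$ and $\Phi=F\Gamma$.

Give $\mathbb C^n$ the Hermitian norm defined by $\|x\|^2=\sum_t\|\Gamma\Phi^tx\|^2$, and take adjoints accordingly. Then
$$\Gamma^*\Gamma+\Phi^*\Phi=I,\qquad\Phi^t\to0.\tag{8}$$
For $w\in\ker G$, the sequence $(w,\Gamma Fw,\Gamma\Phi Fw,\dots)$ is a trajectory from $0$, so it is orthogonal to every minimizer. Thus $\Gamma^*+\Phi^*F$ vanishes on $\ker G$. By (8) it agrees with $G$ on the range of $\Gamma$, so $G=\Gamma^*+\Phi^*F$. Iterating this identity along any bounded trajectory gives
$$Gz_0=\sum_{t\ge0}(\Phi^*)^t\Gamma^*z_t.\tag{9}$$

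*Step 2: Triangularization.* Choose an orthonormal basis $e_1,\dots,e_n$ in which $\Phi$ is upper triangular, with diagonal entries ordered as $|\lambda_1|\le\dots\le|\lambda_n|<1$. This defines $\eta_j$ and $\omega_j$, with $\omega_j=1$ if $\lambda_j=0$.

Fix $j$ and let $E=\operatorname{span}(e_1,\dots,e_{j-1})$. Let $\Psi:E\to E$ and $\Gamma_0$ be the restrictions of $\Phi$ and $\Gamma$ to $E$. Put
$$\sigma=\sqrt{1-|\lambda_j|^2},\qquad\gamma=\Gamma e_j/\sigma,\qquad c=(\Phi e_j-\lambda_je_j)/\sigma\in E.$$
By (8), the block matrix $\begin{pmatrix}\Gamma_0&\gamma\\\Psi&c\end{pmatrix}$ has orthonormal columns. Hence $\|\gamma\|\le1$ and $\Gamma_0^*\Gamma_0+\Psi^*\Psi=I_E$. Its lower block row is a contraction, so $\Psi\Psi^*+cc^*\preceq I_E$. Telescoping these relations and taking traces gives
$$\sum_t\|\Gamma_0\Psi^t\|^2\le j-1,\qquad\sum_t\|\Psi^tc\|^2\le j-1.$$
Define $\kappa(0)=\gamma$ and $\kappa(s)=\Gamma_0\Psi^{s-1}c$ for $s\ge1$. Separating even and odd powers and applying Cauchy–Schwarz,
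$$\sum_s\|\kappa(s)\|\le1+\sum_t\|\Gamma_0\Psi^t\|\big(\|\Psi^tc\|+\|\Psi^{t+1}c\|\big)\le2n.\tag{10}$$
Moreover, $\Phi^{t+1}e_j=\lambda_j\Phi^te_j+\sigma\Psi^tc$, so
$$\Gamma\Phi^te_j=\sigma\sum_{s=0}^t\lambda_j^{t-s}\kappa(s).\tag{11}$$

*Step 3: Scaling.* Any $z_0\in Y_c$ extends to a trajectory in $Y_c$, along which $\|z_t\|\le\sqrt{2k}\le2\sqrt n$. Put $x=Gz_0$, $y=Fz_0$ and $H=4n^{3/2}$. Apply (9) to this trajectory and to its shift. By (10) and (11),
$$|e_j^*x|\le\frac{H\sigma}{\eta_j},\qquad|e_j^*x-\bar\lambda_je_j^*y|=\sigma\Big|\sum_s\kappa(s)^*z_s\Big|\le H\sigma.$$
Set $v_j=(H\sigma/\eta_j)e_j$, so that $\ell_j=(\eta_j/H\sigma)e_j^*$. The first bound is (i). The second reads $|\ell_j(x)-\bar\lambda_j\ell_j(y)|\le\eta_j$. Together with $|\lambda_j-\omega_j|=\eta_j$ and $|\ell_j(y)|\le1$, it gives (ii).

Finally, $\psi_j(t)=\Gamma\Phi^tv_j$ has the form in (iii), with $g_j=(H\sigma^2/\eta_j)\kappa$. Since $\sigma^2\le2\eta_j$, we get $\sum_s\|g_j(s)\|\le4nH=a$. ∎

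**Proof of Proposition 1.** For the first part, put $\pi_i=\alpha_0+\dots+\alpha_i$, so that $\pi_{-1}=0$ and $\pi_{N-1}=1$. Jensen's inequality at $x_N$ gives
$$\sum_{i<N}\pi_i\varphi(x_{i+1})\le\sum_{i<N}(\pi_{i-1}+\alpha_i)\varphi(x_i)=\sum_{i<N}\pi_i\varphi(x_i).$$
For the second, let $Y=\mathrm{ch}(\operatorname{supp}\mu)$ and apply (2) to the distance from $GY$. The right side vanishes, so $F(\operatorname{supp}\mu)\subseteq GY$, and hence $FY\subseteq GY$. ∎

**Proof of Theorem 2.** We prove a slightly more general statement.

> **(∗)** Let $F,G:\mathbb R^k\to\mathbb R^n$ be any linear maps, and let $Y$ be compact, convex and symmetric with $FY\subseteq GY=:C$. For each $x^\star\in C$ and $0<\varepsilon\le1$, some probability measure on $Y$ satisfies (2) and (3).

The theorem is the case $Y=\{z\in Z:Fz\in C\}$.

*Step 1: Reductions.* If $C=\{0\}$, take the Dirac measure at $0$. Otherwise, since $\beta$ decreases with $n$, we may assume that $C$ spans $\mathbb R^n$.

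Conditions (2) and (3) involve only the pair $(Gz,Fz)$. We may therefore replace $Y$ by its image under $(G,F)$, inside the span of that image, and lift measures back by the least-norm preimage in $Y$. So $k\le2n$, and by (R1) we may assume $\mathcal B\subseteq Y\subseteq\sqrt k\,\mathcal B$.

It also suffices to treat $\rho F$ in place of $F$ for each $\rho<1$. Indeed, a weak limit point of the resulting measures as $\rho\uparrow1$ satisfies (2). It satisfies (3) because the set there is closed. Thus we may apply Lemma 2. Put
$$\delta=\frac\varepsilon4,\qquad r=\frac\delta{na}=\frac{\varepsilon}{64n^{7/2}},\qquad\theta=\frac{r^2}{17},\qquad\hat x=(1-\delta)x^\star.$$

*Step 2: Marked times and blocks.* Divide the unit circle into $Q=\lceil4\pi/r\rceil\le13/r$ equal arcs. This divides the $n$-torus into $Q^n$ cells. The sequence $(\omega_1^t,\dots,\omega_n^t)_{t\geq0}$ visits some cell with upper density at least $Q^{-n}$. Fix such a cell and call its visiting times *marked*. For marked $s,t$ and all $j$,
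$$|\omega_j^{t-s}-1|\le r/2.\tag{12}$$

Let $T_j$ be the largest power of two not exceeding $\max\{1,r/(4\eta_j)\}$. Then $T_1\le\dots\le T_n$ and
$$2\eta_j(T_j-1)\le r/2,\qquad\eta_jT_j\ge r/8.\tag{13}$$
The *$j$-blocks* are the intervals $[bT_j,(b+1)T_j)$, for $b=0,1,\dots$. Each $j$-block lies in a $(j+1)$-block.

Let $\mathrm{rk}(t)$ be the largest $j$ such that $t$ is the first marked time of its $j$-block, or $0$ if there is no such $j$. By nesting, $\mathrm{rk}(t)\ge j$ holds exactly when $t$ is the first marked time of its $j$-block. All objects in this step are deterministic.

*Step 3: Random restarts.* Let $\chi_0,\chi_1,\dots$ be independent Bernoulli variables of mean $\theta$. For each $y\in C_c$, fix $w(y)\in Y_c$ with $Gw(y)=y$. Start from $y_0^-=0$. Given $y_t^-\in C_c$, say that time $t$ *passes* if
$$|\ell_i(y_t^--\hat x)|\le r\quad\text{for all }i>\mathrm{rk}(t).$$
Put $\alpha_j(t)=\ell_j(\hat x-y_t^-)$ if $t$ passes and $j\le\mathrm{rk}(t)$, and $\alpha_j(t)=0$ otherwise. Define
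$$\Delta_t=\sum_j\alpha_j(t)v_j,\qquad y_t=y_t^-+\chi_t\Delta_t,\qquad y_{t+1}^-=Fw(y_t).$$

The process stays in $C_c$. Indeed, if $y_t\ne y_t^-$, then $\ell_i(y_t-\hat x)$ vanishes for $i\le\mathrm{rk}(t)$ and has modulus at most $r$ for the other $i$. By (7), $y_t\in\hat x+\delta C_c\subseteq C_c$. Also $Fw(y_t)\in C_c$.

*Step 4: Hitting the target.* We claim that
$$\mathbb P\{y_t\in\hat x+\delta C_c\}\ge\theta^n\quad\text{for every marked }t.\tag{14}$$
Let $t_j\le t$ be the first marked time of the $j$-block containing $t$. With probability at least $\theta^n$, we have $\chi_{t_j}=1$ for all $j$. On this event we prove the following by downward induction on $j$.

> **(P$_j$)** We have $\ell_j(y_{t_j})=\ell_j(\hat x)$. For each marked $s\in(t_j,t]$, the numbers $\ell_j(y_s^-)$ and $\ell_j(y_s)$ are equal and lie within $r$ of $\ell_j(\hat x)$.

Assume (P$_i$) for all $i>j$. We know that $\mathrm{rk}(t_j)\ge j$. If $i>\mathrm{rk}(t_j)$, then $t_j$ lies in the $i$-block of $t$ but is not its first marked time, so $t_j\in(t_i,t]$. By (P$_i$) for these $i$, time $t_j$ passes. As $\chi_{t_j}=1$, coordinate $j$ is reset to $\ell_j(\hat x)$.

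Every $s\in(t_j,t]$ has $\mathrm{rk}(s)<j$, so the jump at time $s$ does not change coordinate $j$. Lemma 2(ii) and (13) then give
$$|\ell_j(y_s)-\omega_j^{s-t_j}\ell_j(\hat x)|\le2\eta_j(T_j-1)\le r/2.$$
For marked $s$, combine this with (12) and $|\ell_j(\hat x)|\le1$ to obtain (P$_j$).

Hence $|\ell_j(y_t-\hat x)|\le r$ for all $j$, and (7) yields (14).

*Step 5: Compensating the jumps.* Define
$$\nu_t=\theta\sum_{j=1}^n\sum_{s=0}^t\alpha_j(s)\psi_j(t-s),\qquad z_t=w(y_t)-\nu_t.$$
Each $\psi_j$ is a trajectory from $v_j$, so $G\nu_{t+1}=F\nu_t+\theta\Delta_{t+1}$. Therefore
$$Gz_{t+1}=Fz_t+(\chi_{t+1}-\theta)\Delta_{t+1}.$$
Both $z_t$ and $\Delta_{t+1}$ are functions of $\chi_0,\dots,\chi_t$, so
$$\mathbb E[Gz_{t+1}\mid\chi_0,\dots,\chi_t]=Fz_t.\tag{15}$$

We now bound $\nu_t$ on every sample path. By Lemma 2(i), $|\alpha_j(s)|\le2$. Also, $\alpha_j$ is nonzero at most once per $j$-block. Treating the two most recent blocks separately and using (13), we get for every $t'\ge0$
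$$\sum_{s\le t'}|\alpha_j(s)||\lambda_j|^{t'-s}\le2\Big(2+\sum_{b\ge1}e^{-b\eta_jT_j}\Big)\le4+\frac2{\eta_jT_j}\le\frac{17}r.$$
Substituting Lemma 2(iii) and exchanging the sums,
$$\|\nu_t\|\le\theta\sum_j\sum_{l=0}^t\|g_j(l)\|\sum_{s\le t-l}|\alpha_j(s)||\lambda_j|^{t-l-s}\le\frac{17\theta na}r=\delta.$$
Thus $\nu_t\in\delta Y_c$ and $z_t\in(1+\delta)Y_c$.

*Step 6: Averaging.* Put $\tilde z_t=\operatorname{Re}z_t/(1+\delta)\in Y$. Since $F$ and $G$ are real, (15) also holds for $\tilde z_t$. On the event in (14),
$$G\tilde z_t-x^\star=\operatorname{Re}(y_t-\hat x)-\delta x^\star-\operatorname{Re}G\nu_t-\delta G\tilde z_t\in4\delta C=\varepsilon C.$$

Let $\mu_T$ be the average of the laws of $\tilde z_0,\dots,\tilde z_{T-1}$. Let $\mu$ be a weak limit point along values of $T$ that realize the upper density of the marked times. For convex $\varphi$, Jensen's inequality and (15) give $\mathbb E\varphi(F\tilde z_t)\le\mathbb E\varphi(G\tilde z_{t+1})$. Summing over $t$,
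$$\int\big(\varphi(Fz)-\varphi(Gz)\big)\,d\mu_T\le\frac2T\max_C|\varphi|.$$
So $\mu$ satisfies (2). By (14), the closed set in (3) has $\mu$-measure at least
$$(\theta/Q)^n\ge(r^3/221)^n\ge\beta(n,\varepsilon),$$
because $221\cdot64^3<400^3$. ∎

**Proof of Proposition 3.** By Lemma 1, $q_L^{1/2d}$ is the support function of the compact convex symmetric set $Y_L$. So (b) gives $Y_L\subseteq Z$, and (c) gives $h_{FY_L}\le h_{GY_L}$. This proves the first part.

The set $\mathcal L_d$ is convex, and it is closed because the SOS cone is closed. It is bounded because $0\le q_L\le h_Z^{2d}$ and $L\mapsto q_L$ is a linear isomorphism.

Let $\mu$ be convex feasible. Then $L_\mu$ clearly satisfies (a) and (b). To prove (c), let $\Lambda$ be any linear functional on forms of degree $2d$ in $\xi$ that is nonnegative on squares. Lemma 1, applied to $\Lambda$, shows that $\varphi(x)=\Lambda[(\xi^\top x)^{2d}]$ is convex. By (2),
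$$\Lambda\big[q_{L_\mu}(G^\top\xi)-q_{L_\mu}(F^\top\xi)\big]=\int\big(\varphi(Gz)-\varphi(Fz)\big)\,d\mu\ge0.$$
A closed convex cone equals its bidual, so the form in brackets is SOS. ∎

**Proof of Theorem 5.** Invariance and $S_L\subseteq C$ follow from Proposition 3.

*Step 1: The determinant.* A suitable finite average of certificates has a moment matrix with range $\mathcal R$, so the maximal determinant is positive. (If $\mathcal R=\{0\}$, it is $1$ by convention and (16) below is trivial.) A vector orthogonal to $\mathcal R$ is the coefficient vector of a form $g(x)$ with $\int g(Gz)^2d\mu=0$ for every convex feasible $\mu$. By Theorem 2, $g$ vanishes on $C$. Hence $\mathcal R=\mathbb R^D$ when $C$ has nonempty interior, as asserted in Section V.

*Step 2: Domination.* Let $L'\in\mathcal L_d$, and let $\tau$ be the largest eigenvalue of $M(L)^{-1}M(L')$ on $\mathcal R$. Compare $L$ with $(1-t)L+tL'$ for $t=1/(D+1)$. Near-optimality of $L$ gives
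$$2\ge(1-t)^{D-1}(1-t+t\tau)\ge e^{-1}(1+\tau/D).$$
Thus $\tau\le5D$ and $M(L')\preceq5D\,M(L)$. Evaluating on the coefficient vector of $(\xi^\top x)^d$,
$$q_{L'}(G^\top\xi)\le5D\,q_L(G^\top\xi)\quad\text{for all }\xi.\tag{16}$$

*Step 3: The inclusion.* Fix $\xi$, and choose $x^\star\in C$ with $\xi^\top x^\star=h_C(\xi)$. Let $\mu$ be given by Theorem 2 with accuracy $\varepsilon/2$, and write $\beta=\beta(n,\varepsilon/2)$. On $x^\star+\frac\varepsilon2C$ we have $\xi^\top x\ge(1-\varepsilon/2)h_C(\xi)$. Taking $L'=L_\mu$ in (16) gives
$$h_{S_L}(\xi)\ge\Big(\frac\beta{5D}\Big)^{1/2d}\Big(1-\frac\varepsilon2\Big)h_C(\xi).$$

The coefficient of $s^d$ in $(1-s)^{-n}$ is $D$, so $Ds^d\le(1-s)^{-n}$ for $0<s<1$. The choice $s=e^{-\varepsilon/2}$ gives $\ln D\le\varepsilon d/2+n\ln(3/\varepsilon)$. Since $800n^4/\varepsilon\le(4n/\varepsilon)^4$,
$$\ln\frac{5D}\beta\le\frac{\varepsilon d}2+4n\ln\frac{800n^4}\varepsilon\le\frac{\varepsilon d}2+16n\ln\frac{4n}\varepsilon\le\varepsilon d.$$
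Therefore $h_{S_L}\ge e^{-\varepsilon/2}(1-\varepsilon/2)h_C\ge(1-\varepsilon)h_C$. ∎

**Proof of Theorem 4.** The last polynomial in (5) is affine in $(L,z_{N-1})$, so the problem is convex. Write $h=h_{S_L}$ and $y=Fz_{N-1}$. That polynomial is
$$P(\xi)=h(\xi)^{2d}-2d\,\xi^\top y+2d-1.$$
We claim that $P$ is SOS if and only if $y\in S_L$.

If $P\ge0$, then $\xi^\top y\le1$ whenever $h(\xi)\le1$, so $y\in S_L$. Conversely, if $y\in S_L$, then $P\ge h^{2d}-2dh+2d-1\ge0$. Moreover, $P$ is constant along the kernel of $h$ and coercive on the quotient, so it attains its minimum. By Lemma 1 and (R2), $P-\min P$ is SOS, and hence so is $P$.

Thus (5) imposes the terminal set $S=\bigcup_{L\in\mathcal L_d}S_L$, which is controlled invariant. Given a feasible sequence, drop $z_0$ and append some $z_N\in Y_L$ with $Gz_N=Fz_{N-1}$. The result is feasible at the next state. Hence the scheme is recursively feasible and $X_N\subseteq C$. Invariance of $S$ gives $S\subseteq X_N$, and Theorem 5 gives $(1-\varepsilon)C\subseteq S$. ∎

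**Proof of Corollary 1.** The augmented constraint set $\hat Z$ satisfies Assumption 1, and its slice at $s=1$ is $Z$. Since $s$ is constant along trajectories, $S$ is controlled invariant for $Z$. If $(z_t)$ is a trajectory in $Z_\varepsilon$ from $x$, then $(1,z_t)\in(1-\varepsilon)\hat Z$ for all $t$, because $1\le2(1-\varepsilon)$. Hence $(1,x)\in(1-\varepsilon)C(\hat Z)\subseteq\hat S$. ∎

**Proof of Corollary 2.** Below, "poly" means polynomial in $1/\varepsilon$ and the input length. For fixed $n,m$, program (6) has poly size. We first treat Theorem 5. Represent (c) by a Gram matrix $P\succeq0$, so that $(L,P)$ ranges in a rational linear subspace.

*An inner ball.* Stabilizability gives $K$ and $V\succ0$ with $V\succ(A+BK)V(A+BK)^\top$. Adding a small multiple of the identity to $\binom IKV\binom IK^{\top}$ shows that the system
$$W\succ0,\qquad GWG^\top\succ FWF^\top$$
is feasible. By (R3), a rational solution can be found in polynomial time.

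Let $L_0$ be the degree-$2d$ moment functional of the centered Gaussian with covariance $W$, rescaled by a rational number so that (b) is strict. Its moment matrix is positive definite, and $q_{L_0}(\zeta)$ is a positive multiple of $(\zeta^\top W\zeta)^d$. A positive definite rational Gram matrix $P_0$ for (c) is obtained by restricting the same multiple of
$$(GWG^\top)^{\otimes d}-(FWF^\top)^{\otimes d}\succ0$$
to symmetric tensors. Its entries are computed in poly time from the coefficients of $(\xi^\top GWG^\top\xi')^d-(\xi^\top FWF^\top\xi')^d$.

A positive definite rational matrix of poly size has least eigenvalue at least $2^{-\mathrm{poly}}$. So, within the subspace, the feasible set contains a ball of radius $2^{-\mathrm{poly}}$ around $(L_0,P_0)$.

*An outer ball.* The bound $0\le q_L\le h_Z^{2d}$ and interpolation on an integer grid bound the entries of $L$ by $2^{\mathrm{poly}}$. Integrating the form in (c) against a standard Gaussian then bounds the trace of $P$ by $2^{\mathrm{poly}}$.

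*Optimization.* Apply (R4) to maximize $t$ over the convex body of feasible triples $(L,P,t)$ with $t\ge0$ and $t^D\le\det M(L)$. Membership is decidable exactly in polynomial time. Use accuracy $2^{-\mathrm{poly}}$, and move the output by a fraction $2^{-\mathrm{poly}}$ toward the center of an inscribed ball. This gives an exactly feasible rational point with $t\ge2^{-1/D}t_{\max}$, as Theorem 5 requires.

For Corollary 1, let $\xi_0$ be the variable dual to $s$. The coefficient of $\xi_0^{2d}$ in (c) is always zero, so the row and column of $P$ indexed by $\xi_0^d$ vanish and can be deleted. The covariance $\operatorname{diag}(1,W)$ makes the remaining Gram matrix positive definite, and the same argument applies. ∎

**Proof of Theorem 6.** Under Assumption 1, the set $C$ is convex and symmetric, and it is compact by weak-∗ compactness of the admissible signals. The proof of Theorem 5 used the dynamics in two places only: invariance of $S_L$, and existence of measures that satisfy (3) and have $L_\mu\in\mathcal L_d$. We verify both.

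*Invariance.* For $\tau>0$, convexity of $q_L$ and (c′) give
$$q_L\big((G-\tau F)^\top\xi\big)\ge q_L(G^\top\xi)-2d\tau L\big[(\xi^\top Gz)^{2d-1}\xi^\top Fz\big]\ge q_L(G^\top\xi).$$
Thus $S_L\subseteq(G-\tau F)Y_L$. From any $x_0\in S_L$, we can therefore choose $z_1,z_2,\dots\in Y_L$ with $x_j:=Gz_j=x_{j-1}+\tau Fz_j$.

Let $z^\tau$ equal $z_j$ on $((j-1)\tau,j\tau]$. Then $Gz^\tau(t)=x_0+\int_0^tFz^\tau+O(\tau)$, uniformly in $t$. Let $z$ be a weak-∗ limit point in $L^\infty$ as $\tau\to0$. It takes values in the closed convex set $Y_L$ and satisfies $Gz(t)=x_0+\int_0^tFz$ almost everywhere. So $S_L$ is controlled invariant.

*Measures.* Let $z(\cdot)$ be an admissible trajectory from $x\in C$, and put
$$\bar z=\tau^{-1}\int_0^\infty e^{-t/\tau}z(t)\,dt.$$
Then $\bar z\in Z$ and $G\bar z\in C$, and integration by parts gives $(G-\tau F)\bar z=x$. Hence
$$Y_\tau=\{z\in Z:Gz\in C,\ (G-\tau F)z\in C\}$$
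satisfies $GY_\tau\subseteq C=(G-\tau F)Y_\tau$.

Apply (∗) with $(G,\,G-\tau F)$ in the roles of $(F,G)$. It gives a measure $\mu_\tau$ with mass at least $\beta(n,\varepsilon)$ on $\{z:(G-\tau F)z\in x^\star+\varepsilon C\}$, such that for all convex $\varphi$
$$\int\frac{\varphi(Gz)-\varphi(Gz-\tau Fz)}\tau\,d\mu_\tau\le0.$$
A weak limit point $\mu$ as $\tau\to0$ satisfies (3). It also satisfies $\int\nabla\varphi(Gz)^\top Fz\,d\mu\le0$ for every convex polynomial $\varphi$. Taking $\varphi(x)=\Lambda[(\xi^\top x)^{2d}]$, as in the proof of Proposition 3, shows that $L_\mu$ satisfies (c′).

The proof of Corollary 1 is unchanged. ∎
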